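# Local Fréchet regression in manifolds with a single eigenfunction as kernel: consistency and the cut locus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intrinsic local linear Fréchet curve predictor of Ruiz-Medina and Torres-Signes regresses on the geodesic distance to a target point, with a zonal Laplace–Beltrami eigenfunction as kernel. Such a kernel oscillates over the whole manifold and does not concentrate. We determine what the predictor estimates as the frequency grows. For smooth models whose design avoids the cut locus of the target, it recovers the conditional Fréchet mean, on every compact manifold and with every eigenfunction that is not too small at the target. If the design density is positive at a single cut point, it fails for some smooth model. On two-point homogeneous spaces, it is asymptotically optimal for all smooth responses exactly when the density vanishes on the cut locus to an order larger than half the dimension of that set. On these spaces, for time-correlated samples avoiding the cut locus, the empirical predictor of degree $h\to\infty$ is consistent if and only if $h^{d+3}/n\to0$. It is then asymptotically normal, with best rate $n^{-2/(d+7)}$.

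### Highlights

- Research highlight 1. One eigenfunction can serve as a local linear kernel. The localization comes from the conical singularity of the distance.
- Research highlight 2. The cut locus competes with the target. On a projective space with a positive design density, the predictor returns the Fréchet mean of the response at the points *farthest* from the target.

## 1 Introduction

A satellite in polar orbit visits pairs of nearly antipodal points. If the direction of the Earth's magnetic field is predicted from its position, a local method should not confuse the two points of such a pair. For this application, Ruiz-Medina and Torres-Signes [18] introduced an intrinsic local linear Fréchet curve predictor with two unusual features. Its linear term is the geodesic distance to the target. Its kernel $K_h$ is the zonal function of one eigenspace of the Laplace–Beltrami operator, which on the sphere $\mathbb S_2$ is a single Legendre polynomial.

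Proposition 2 of [18] bounds the approximation error by the squared diameter of the support of $K_h$, and lets this diameter tend to zero. An eigenfunction cannot vanish on an open set, so for zonal kernels the diameter is that of the whole manifold. We therefore ask what this predictor estimates as $h\to\infty$.

Kernel regression in manifolds is well developed when the kernel concentrates, see [14]. Local linear Fréchet regression is due to Petersen and Müller [15]. Im and Jeon [10] extend it to Riemannian regressors, and obtain the rate $n^{-2/(d+4)}$ with logarithmic coordinates and nonnegative kernels of shrinking support. See [13] for inference, [5] for dependent curve data, and [4] for local regression on the distance to the target. Orthogonal series methods, as in [9], localize by summing many eigenspaces. These results do not apply to a single eigenfunction, and we know of no earlier analysis of that case.

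The main difficulty is that no Taylor expansion over a shrinking window is available. Instead, we use the fact that a high-frequency eigenfunction is almost orthogonal to every smooth function. Only singularities survive in the local moments. The distance has two of them, a cone at the target and a ridge along the cut locus, and the limit depends on which is stronger.

Reading singularities from high-frequency coefficients is a classical idea, see [7]. Endpoint expansions of Legendre coefficients are given in [19], and Gegenbauer coefficients of powers of the geodesic distance are studied in [2]. Distant singularities also cause the Pinsky phenomenon [16]. Our formula (10) is a Riemannian relative of Wiener's theorem on squared jumps, and of the jump detection formulas in [17]. The new results are the statistical ones, Propositions 1–5.

The paper is organized as follows. Section 2 gives the background and assumptions. Section 3 treats the theoretical predictor on an arbitrary compact manifold. Section 4 classifies its limits on two-point homogeneous spaces. The empirical predictor is analyzed in Section 5, and an exact example is given in Section 6. Section 7 discusses the practical consequences.

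## 2 Background and assumptions

Let $\{(X_s,Y_s),\ s\in\mathbb Z\}$ be a strictly stationary sequence of pairs of curves from a compact interval $\mathbb T$ to a Riemannian manifold $\mathcal M$, and let $x(\cdot)$ be a target curve. The predictor is computed separately at each $t\in\mathbb T$. Until Proposition 5 we fix $t$ and omit it, and we write $(X,Y)=(X_0,Y_0)$.

Denote by $\nu$ the volume measure, by $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\nu)$, and by $\mathcal C$ the cut locus of $x$. Let $f$ be the density of $X$, and put
$$r(z)=d_{\mathcal M}(x,z),\qquad Qg(z)=E[g(Y)\mid X=z],\qquad M_\omega=Q\big(d^2_{\mathcal M}(\cdot,\omega)\big).$$
For a kernel $K:\mathcal M\to\mathbb R$ and $i=0,1,2$, define
$$\tau_i(\psi)=\langle K,r^if\psi\rangle,\quad \mu_i=\tau_i(1),\quad D=\mu_0\mu_2-\mu_1^2,\quad \ell(\psi)=\frac{\mu_2\tau_0(\psi)-\mu_1\tau_1(\psi)}{D}.\tag{1}$$
When $D\ne0$, the predictor of [18] is a minimizer of
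$$L(\omega)=E\Big[\frac{K(X)(\mu_2-\mu_1r(X))}{D}\,d^2_{\mathcal M}(Y,\omega)\Big]=\ell(M_\omega).\tag{2}$$
Note that $\ell(1)=1$, and that $\ell$ does not change when $K$ is rescaled.

We call the predictor *asymptotically optimal* if $L(\omega)\to M_\omega(x)$ uniformly in $\omega$. By compactness, every limit point of its values is then a Fréchet mean of $Y$ given $X=x$. An eigenfunction of frequency $\lambda$ is a real nonzero solution of $-\Delta K=\lambda^2K$.

### 2.1 Assumptions

The following conditions hold throughout.

- **(i)** $\mathcal M$ is smooth, compact, connected and without boundary, of dimension $d\ge2$.
- **(ii)** The density $f$ is smooth and $f(x)>0$. The conditional law of $Y$ has a version on all of $\mathcal M$ such that $\|Qg\|_{C^N}\le C_N\|g\|_\infty$, for every $N$ and every bounded measurable $g$.

An estimate is *uniform in $\psi$* if its constant is at most $C\|\psi\|_{C^{N'}}$ for some $N'$. By (ii), such an estimate holds for $\psi=M_\omega$ uniformly in $\omega$.

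We use two geometrical facts. For $z\ne x$, let $U_z$ be the set of unit velocities with which minimizing geodesics from $x$ arrive at $z$. Write $\mathcal H^{d-1}$ for Hausdorff measure.

- **(G1)** By the first variation formula, the one-sided derivative of $r$ at $z\neq x$ is $r'_z(v)=\min_{e\in U_z}e\cdot v$. At the target, $r'_x(v)=|v|$. The points where $U_z$ has at least two elements are dense in $\mathcal C$ [3].
- **(G2)** At $\mathcal H^{d-1}$-almost every $z\in\mathcal C$, the set $U_z$ has exactly two elements $e_\pm$. The distribution $-\Delta r$ is a finite measure, equal to an integrable function plus $|e_+-e_-|\,\mathcal H^{d-1}|_{\mathcal C}$ [11, Theorem 2.7 and Corollary 2.11].

## 3 Local linear Fréchet regression with an eigenfunction kernel

We first show that the products $\mu_0\mu_2$ and $\mu_2\tau_0$ in (1) are negligible.

**Lemma 1.** *Let $K$ be an eigenfunction of frequency $\lambda\to\infty$, with $\|K\|_2=1$. For every $N$, uniformly in $\psi$,*
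$$|D|=\mu_1^2+O(\lambda^{-N}),\qquad |D|\,\ell(\psi)=\mu_1\tau_1(\psi)+O(\lambda^{-N}),\tag{3}$$
*where $|D|\ell(\psi)$ is read as zero if $D=0$. If $|\mu_1|$ is bounded below by a fixed power of $1/\lambda$, then $\ell(\psi)=\tau_1(\psi)/\mu_1+O(\lambda^{-N})$.*

**Proof.** We have $\tau_0(\psi)=\lambda^{-4N}\langle K,\Delta^{2N}(f\psi)\rangle=O(\lambda^{-4N})$, and likewise for $\mu_0$. The quantities $\mu_2$ and $\tau_1(\psi)$ are bounded. This gives the first identity.

If $|\mu_1|\ge\lambda^{-N}$, then $D<0$ for large $\lambda$, and the second identity follows from (1). Otherwise both of its sides are $O(\lambda^{-N})$. The last assertion follows by division, since $N$ is arbitrary. ∎

### 3.1 Localization by the cone at the target

**Lemma 2.** *Let $c_d=2^d\pi^{(d-1)/2}\Gamma(\frac{d+1}2)$. For every eigenfunction $K$ of frequency $\lambda\to\infty$,*
$$\langle K,r\psi\rangle=-c_d\lambda^{-d-1}\psi(x)K(x)+O(\lambda^{-d-2}\|K\|_\infty),$$
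*uniformly in smooth $\psi$ supported in a fixed compact subset of $\mathcal M\setminus\mathcal C$.*

**Proof.** Put $l=d+2$. Say that $\varphi$ has *order* $a\in\{1,2\}$ if it is smooth on $\mathcal M\setminus\{x\}$ and $|\nabla^i\varphi|\le Cr^{a-i}$ for $0\le i\le2l$.

Fix a smooth function $\eta$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Split $\varphi$ into $\varphi_1=\eta(\lambda r)\varphi$ and $\varphi_2=\varphi-\varphi_1$. Since $|\Delta^l\varphi_2|\le Cr^{a-2l}1_{\{r\ge1/\lambda\}}$,
$$\|\varphi_1\|_q+\lambda^{-2l}\|\Delta^l\varphi_2\|_q\le C\lambda^{-a-d/q},\qquad q=1,2.\tag{4}$$
Moreover $\langle K,\varphi_2\rangle=\lambda^{-2l}\langle K,(-\Delta)^l\varphi_2\rangle$. Taking $q=1$, we obtain
$$|\langle K,\varphi\rangle|\le C\lambda^{-a-d}\|K\|_\infty.\tag{5}$$

Let $p_s$ be the heat kernel. By its small-time expansion [1, Theorem 2.30], there are finitely many smooth functions $a_i$, supported inside the injectivity ball of $x$ and with $a_0(x)=1$, such that
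$$p_s(x,\cdot)-(4\pi s)^{-d/2}e^{-r^2/4s}\sum_ia_is^i$$
is bounded in $C^{2l}$ for $0<s\le1$. The series of the incomplete Gamma function gives
$$\int_0^1s^{i-1/2}e^{-r^2/4s}\,ds=\Gamma(-i-\tfrac12)(r/2)^{2i+1}+\text{an entire function of }r^2.$$
Since $\Gamma(-\frac12)=-2\sqrt\pi$, it follows that
$$G:=\int_0^1s^{(d-1)/2}p_s(x,\cdot)\,ds=-(4\pi)^{-d/2}\sqrt\pi\,r\zeta+G_1.$$
Here $G_1\in C^{2l}(\mathcal M)$, and $\zeta$ is smooth, vanishes near $\mathcal C$, and satisfies $\zeta(x)=1$.

On the other hand,
$$\langle K,G\rangle=K(x)\int_0^1s^{(d-1)/2}e^{-s\lambda^2}ds=K(x)\big[\Gamma(\tfrac{d+1}2)\lambda^{-d-1}+O(e^{-\lambda^2/2})\big],$$
and $\langle K,G_1\rangle=O(\lambda^{-2l}\|K\|_\infty)$. This proves the lemma for $\psi=\zeta$. In general, $r(\psi-\psi(x)\zeta)$ has order $2$, and (5) applies. ∎

**Proposition 1.** *Assume that $\operatorname{supp}f\cap\mathcal C=\emptyset$. There are $\varepsilon_0,C>0$ such that every eigenfunction with*
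$$\varepsilon(K):=\frac{\|K\|_\infty}{\lambda|K(x)|}\le\varepsilon_0$$
*has $D\ne0$ and satisfies $\sup_\omega|L(\omega)-M_\omega(x)|\le C\varepsilon(K)$.*

**Remark 1.** On a homogeneous manifold, a zonal function [8] has its largest modulus at its pole, so $\varepsilon(K)=1/\lambda$. The kernel need not be peaked, however. On a flat torus, the plane wave $K(z)=\cos(\xi\cdot(z-x))$ also has $\varepsilon(K)=1/\lambda$.

**Proof.** Normalize $\|K\|_2=1$. Then $\lambda\ge1/\varepsilon_0$ and $|K(x)|\ge c/\lambda$. By Lemma 2,
$$\tau_1(\psi)=-c_d\lambda^{-d-1}K(x)\big[f(x)\psi(x)+O(\varepsilon(K))\big].$$
For small $\varepsilon_0$ this gives $|\mu_1|\ge c\lambda^{-d-2}$. Since $\varepsilon(K)\ge1/\lambda$, Lemma 1 yields $\ell(\psi)=\psi(x)+O(\varepsilon(K))$. ∎

**Remark 2.** The linear term is essential. The Nadaraya–Watson functional $\ell^{NW}=\tau_0/\mu_0$ satisfies
$$\ell^{NW}(\Delta\varphi/f)=-\lambda^2\ell^{NW}(\varphi/f)$$
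for smooth $\varphi$ supported in $\{f>0\}$. Taking $\varphi(x)=1$, we see that $\ell^{NW}$ cannot converge to evaluation at $x$, for any design satisfying (ii) and any sequence of eigenfunctions with $\lambda\to\infty$.

### 3.2 Competition with the cut locus

Let $\{\phi_j\}$ be any orthonormal eigenbasis, with frequencies $\lambda_j$. Write $D_j,\ell_j,L_j$ for the objects in (1)–(2) with $K=\phi_j$. An individual $D_j$ may vanish, so we study a typical kernel in a frequency band.

Fix a nonzero real $\chi\in C_c^\infty(0,\infty)$. For large $\Lambda$, draw an index $J$ with
$$\mathbf P(J=j)\propto\chi^2(\lambda_j/\Lambda)\,|D_j|.$$
By (3), the weight $|D_j|$ is essentially $\mu_1^2$, the squared signal that must be detected from the sample. Expectation over $J$ is denoted by $\mathbf E$.

Put $T_\chi=\chi(\sqrt{-\Delta}/\Lambda)$. This is a semiclassical smoothing operator with principal symbol $\chi(|\xi|)$ [23, Theorem 14.9]. Hence, for every $N$, its kernel satisfies
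$$T_\chi(z,z')=\Lambda^d\kappa\big(\Lambda d_{\mathcal M}(z,z')\big)+O\big(\Lambda^{d-1}(1+\Lambda d_{\mathcal M}(z,z'))^{-N}\big),\tag{6}$$
where $\kappa(|v|)$ is the inverse Fourier transform of $\chi(|\xi|)$ on $\mathbb R^d$.

Define
$$W(z)=-\frac2\pi\,\frac{\int_{|v|=1}r'_z(v)\,dv}{\int_{|v|=1}|v_1|\,dv}.$$
By (G1), $W=0$ outside $\{x\}\cup\mathcal C$, and $W(x)<0$. The function $\min(e_+\cdot v,\,e_-\cdot v)$ equals $-\frac12|(e_+-e_-)\cdot v|$ plus a linear term. Therefore $W(z)\ge|e_+-e_-|/\pi$ whenever $e_\pm\in U_z$, with equality if $U_z=\{e_+,e_-\}$.

**Lemma 3.** *For smooth $\psi$ we have $\Lambda\|T_\chi(r\psi)\|_\infty\le C\|\psi\|_{C^1}$, and at every $z\in\mathcal M$,*
$$\Lambda\,T_\chi(r\psi)(z)\to\psi(z)W(z)\int_0^\infty\chi(s)s^{-2}ds.$$
*If $\psi(z)W(z)\ne0$ for some $z$, then $\|T_\chi(r\psi)\|_2\ge c\Lambda^{-1-d/2}$ for all large $\Lambda$.*

**Proof.** Since $T_\chi1=0$, we may subtract $(r\psi)(z)$ from $r\psi$. The uniform bound then follows from (6) and the Lipschitz property of $r\psi$.

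Substituting $z'=\exp_z(v/\Lambda)$ near $z$, dominated convergence gives the limit
$$\int\kappa(|v|)\big[\psi(z)r'_z(v)+r(z)\nabla\psi(z)\cdot v\big]dv.$$
The linear term integrates to zero. Since $r'_z$ is positively homogeneous of degree one, it may be replaced by $-\frac\pi2W(z)|v_1|$, which has the same spherical means. The identity $|v_1|=\frac2\pi\int_0^\infty(1-\cos sv_1)s^{-2}ds$ gives
$$\int\kappa(|v|)|v_1|\,dv=-\frac2\pi\int_0^\infty\chi(s)s^{-2}ds,$$
and the stated limit follows.

For the lower bound, apply this limit to $\chi^2$. By (6) and the Cauchy–Schwarz inequality,
$$c\Lambda^{-1}\le|T_{\chi^2}(r\psi)(z)|\le C\Lambda^{d/2}\|T_\chi(r\psi)\|_2.\qquad∎$$

**Proposition 2.** *For every orthonormal eigenbasis, the following hold as $\Lambda\to\infty$.*

*(a) If $\operatorname{supp}f\cap\mathcal C=\emptyset$, then $\mathbf E\sup_\omega|L_J(\omega)-M_\omega(x)|=O(\Lambda^{-1})$.*

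*(b) Suppose that $f>0$ at some point of $\mathcal C$. There are $\epsilon>0$ and a conditional law satisfying (ii), with $Y$ equal to a fixed point $y_0$ whenever $X$ is near $x$, such that*
$$\liminf\ \mathbf P\big(\text{no minimizer of }L_J\text{ lies within distance }\epsilon\text{ of }y_0\big)>0.$$

*(c) Suppose that $\int_{\mathcal C}f\,d\mathcal H^{d-1}>0$. Let $\Pi$ be the probability measure on $\mathcal C$ proportional to $f^2|e_+-e_-|^2\,\mathcal H^{d-1}$. Then, uniformly in $\omega$,*
$$\mathbf E\,L_J(\omega)\to\int_{\mathcal C}M_\omega\,d\Pi.$$
*Moreover, if two conditional laws satisfying (ii) agree on $\mathcal C$, their loss functions satisfy $\mathbf E\sup_\omega|L_J(\omega)-L'_J(\omega)|\to0$.*

**Remark 3.** In case (c) the predictor forgets the response at the target altogether. The hypothesis holds, for example, for a positive density on any surface whose cut locus is not a single point, since the cut locus is connected. For generic metrics the spectrum is simple [21]. The zonal functions are then $\phi_j(x)\phi_j$, and give the same predictors as the $\phi_j$ whenever $\phi_j(x)\ne0$.

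**Proof.** Write $T=T_\chi$. Lemma 3 at $z=x$ gives
$$\|T(rf)\|_2\ge c\Lambda^{-1-d/2}.\tag{7}$$
We sum (3) over the $O(\Lambda^d)$ indices in the band, and use Parseval's identity and the Cauchy–Schwarz inequality. This shows that $J$ is well defined. It also gives, for every event $A$ and uniformly in $\psi$,
$$\mathbf E\,\ell_J(\psi)=\frac{\langle T(rf\psi),T(rf)\rangle}{\|T(rf)\|_2^2}+O(\Lambda^{-N}),\tag{8}$$
$$\mathbf E\big[|\ell_J(\psi)|1_A\big]\le\mathbf P(A)^{1/2}\,\frac{\|T(rf\psi)\|_2}{\|T(rf)\|_2}+O(\Lambda^{-N}).\tag{9}$$

Suprema are handled as follows. Let $\Psi$ be a family bounded in every $C^N$. Then $\sup_\Psi|\langle\psi,\phi_i\rangle|$ decays faster than any power of $i$, whereas $\|\phi_i\|_{C^N}$ grows polynomially. Expanding $\psi$ in the basis, a bound $\mathbf E|F(\psi)|\le\epsilon\|\psi\|_{C^N}$ for a random continuous linear functional $F$ implies $\mathbf E\sup_\Psi|F(\psi)|\le C\epsilon$.

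(a) The function $rf(\psi-\psi(x))$ has order $2$. We have $\|T\varphi_1\|_2\le C\|\varphi_1\|_2$ and $\|T\varphi_2\|_2\le C\Lambda^{-2l}\|\Delta^l\varphi_2\|_2$. So, by (4), $T$ maps a function of order $a$ to one of norm $O(\Lambda^{-a-d/2})$. Now (7) and (9) give $\mathbf E|\ell_J(\psi)-\psi(x)|=O(\Lambda^{-1})$, uniformly in $\psi$. Take $\Psi=\{M_\omega\}$.

(b) Choose a smooth $\vartheta:\mathcal M\to[0,1]$, equal to $0$ near $x$ and to $1$ near $\mathcal C$. Fix distinct points $y_0,y_1$ that are closer than the injectivity radius. Let $Y=y_1$ with conditional probability $\vartheta(X)$, and $Y=y_0$ otherwise. With $a_J=\ell_J(\vartheta)$,
$$L_J(\omega)=(1-a_J)\,d^2_{\mathcal M}(y_0,\omega)+a_J\,d^2_{\mathcal M}(y_1,\omega).$$

Put $g_0=rf(1-\vartheta)$ and $g_1=rf\vartheta$. The function $g_0$ has order $1$, so $\|Tg_0\|_2\le C\Lambda^{-1-d/2}$. By (G1) and continuity of $f$, some cut point has both $f>0$ and $W>0$. Lemma 3 therefore gives $\|Tg_1\|_2\ge c\Lambda^{-1-d/2}$.

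The function $g_0$ is the sum of a smooth function and a function supported away from $\operatorname{supp}g_1$. Hence $\langle Tg_0,Tg_1\rangle=O(\Lambda^{-N})$, by (6) for $\chi^2$. From (8), for some $c_1>0$ and all large $\Lambda$,
$$\mathbf E\,a_J=\frac{\|Tg_1\|_2^2}{\|Tg_0\|_2^2+\|Tg_1\|_2^2}+o(1)\ge2c_1.$$
Applying (9) to $A=\{|a_J|>c_1\}$, we obtain $c_1\le\mathbf P(A)^{1/2}+o(1)$.

At a minimizer $\omega$ close to $y_0$ the gradient of $L_J$ vanishes, so
$$|a_J|\,d_{\mathcal M}(\omega,y_1)=|1-a_J|\,d_{\mathcal M}(\omega,y_0).$$
On $A$ this gives $d_{\mathcal M}(\omega,y_1)\le(1+1/c_1)\,d_{\mathcal M}(\omega,y_0)$. That is impossible in a sufficiently small fixed ball around $y_0$.

(c) Let $S=T_{\chi^2(s)/s^2}$, so that $T^2=-\Lambda^{-2}\Delta S$. For smooth $\psi_1,\psi_2$,
$$\Lambda^3\langle T(r\psi_1),T(r\psi_2)\rangle=\int\Lambda S(r\psi_1)\;d\big(-\Delta(r\psi_2)\big).$$
By (G2), the measure on the right is $\psi_2|e_+-e_-|\mathcal H^{d-1}|_{\mathcal C}$ plus an integrable function, and its total variation is at most $C\|\psi_2\|_{C^2}$. By Lemma 3, the integrand is bounded by $C\|\psi_1\|_{C^1}$ and converges at every point. Its limit vanishes $\nu$-almost everywhere. Dominated convergence yields
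$$\Lambda^3\langle T(r\psi_1),T(r\psi_2)\rangle\to\frac1\pi\int_0^\infty\frac{\chi^2(s)}{s^4}ds\int_{\mathcal C}\psi_1\psi_2\,|e_+-e_-|^2\,d\mathcal H^{d-1}.\tag{10}$$

Inserting this in (8) and (9),
$$\mathbf E\,\ell_J(\psi)\to\int\psi\,d\Pi,\qquad\limsup\mathbf E|\ell_J(\psi)|\le\|\psi\|_{L^2(\Pi)}.$$
This proves both assertions for fixed $\omega$.

The same bounds give $\mathbf E|\ell_J(\psi)|=O(1)$, uniformly in $\psi$. By (ii), the family $\{(M_\omega-M_{\omega'})/d_{\mathcal M}(\omega,\omega')\}$ is bounded in every $C^N$. Thus the Lipschitz constants of $L_J$ and $L_J'$ have bounded expectation. A finite net in $\mathcal M$ gives uniformity in $\omega$. ∎

## 4 Zonal kernels in two-point homogeneous spaces

In Sections 4–6, $\mathcal M$ is a compact two-point homogeneous space, scaled to have diameter $\pi$. Then $\mathcal C=\{r=\pi\}$ is a submanifold. Its dimension $p$ is $0$ for spheres. It is $d-1$, $d-2$ and $d-4$ for the real, complex and quaternionic projective spaces, and $8$ for the Cayley plane.

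Put
$$\alpha=\frac d2-1,\quad\beta=\frac{d-p}2-1,\quad u=\sin^2\frac r2,\quad w(r)=\sin^{2\alpha+1}\frac r2\,\cos^{2\beta+1}\frac r2.$$
The function $u$ is smooth on $\mathcal M$. If $\bar\varphi(r)$ denotes the mean of $\varphi$ over the geodesic sphere of radius $r$, then
$$\int\varphi\,d\nu=V\int_0^\pi\bar\varphi\,w\,dr=V\int_0^1\bar\varphi\,u^\alpha(1-u)^\beta du,\qquad V=2^{d-1}|\mathbb S_{d-1}|.$$
The zonal kernel of [18] is a Jacobi polynomial, with $\lambda^2=h(h+\alpha+\beta+1)$. We normalize it as
$$K_h=\sqrt{2\pi h}\,P_h^{(\alpha,\beta)}(\cos r),$$
so that $\|K_h\|_2\asymp1$.

Rodrigues' formula and $h$ integrations by parts give, for non-integer $\gamma>0$,
$$\begin{aligned}A_h(\gamma)&:=\int_0^1u^{\gamma+\alpha}(1-u)^\beta P_h^{(\alpha,\beta)}(1-2u)\,du\\&=\frac{\Gamma(\gamma+\alpha+1)\Gamma(h-\gamma)\Gamma(h+\beta+1)}{\Gamma(-\gamma)\,h!\,\Gamma(h+\alpha+\beta+\gamma+2)}=\frac{\Gamma(\gamma+\alpha+1)}{\Gamma(-\gamma)}\,h^{-\alpha-2-2\gamma}\big(1+O(h^{-1})\big).\end{aligned}\tag{11}$$
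Let $B_h(\gamma)$ be the same expression with $\alpha$ and $\beta$ exchanged. Replacing the factor $u^\gamma$ by $(1-u)^\gamma$ in the integral gives $(-1)^hB_h(\gamma)$.

Averaging a smooth $\varphi$ over the isometries fixing $x$ shows that $\bar\varphi$ extends to a smooth, even, $2\pi$-periodic function of $r$. By Whitney's theorem on even functions [22], it is a smooth function of $u\in[0,1]$, with norms controlled by those of $\varphi$.

Hence either $\bar f\sim f_{\mathcal C}(1-u)^k$ as $u\to1$, with $f_{\mathcal C}>0$ and $k\ge0$ an integer, or $\bar f$ is flat at $u=1$. In the flat case we set $k=\infty$. We say that $f$ *vanishes to order $2k$ on $\mathcal C$*. For finite $k$, define
$$\psi_{\mathcal C}=\lim_{\rho\uparrow\pi}E[\psi(X)\mid r(X)=\rho],\qquad\theta_h=(-1)^{h+1}\frac{f_{\mathcal C}\,B_h(k+\frac12)}{f(x)\,A_h(\frac12)}.$$
By (11), $\theta_h\sim(-1)^{h+k+1}\theta\,h^{p/2-2k}$ for a constant $\theta>0$. For $k=\infty$, set $\theta_h=0$.

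**Proposition 3.** *Let $K=K_h$. Along any sequence $h\to\infty$ on which $\theta_h$ stays away from $-1$, uniformly in $\psi$,*
$$\ell(\psi)=\frac{\psi(x)+\theta_h\psi_{\mathcal C}}{1+\theta_h}+O(h^{-2}).\tag{12}$$
*Consequently:*

- *If $2k>p/2$, the predictor is asymptotically optimal.*
- *If $2k=p/2$, then along one parity of $h$ the loss tends to $[M_\omega(x)+\theta(M_\omega)_{\mathcal C}]/(1+\theta)$.*
- *If $2k<p/2$, the loss tends to $(M_\omega)_{\mathcal C}$, which depends only on the conditional law on the cut locus.*

*Thus optimality holds for all conditional laws satisfying (ii) if and only if $2k>p/2$.*

*If $k=\infty$, then, with $\gamma_0=\sqrt2\,V\,\Gamma(\frac{d+1}2)f(x)$,*
$$\mu_1\sim-\gamma_0h^{-(d+3)/2},\qquad\ell(\psi)=\psi(x)-\frac{3(d+1)}{2d\,h^2}\,\frac{\Delta[f(\psi-\psi(x))](x)}{f(x)}+O(h^{-3}).\tag{13}$$

**Remark 4.** On a sphere with $f(-x)>0$, we have exactly $\theta_h=(-1)^{h+1}f(-x)/f(x)$. The antipode counts as much as the target, with a sign given by the parity of $h$. On a projective space with $p>0$, every positive density falls in the third case.

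**Proof.** We have $r=2\arcsin\sqrt u=\pi-2\arcsin\sqrt{1-u}$. Taylor expansion at both endpoints gives, for every $N$,
$$r\,\overline{f\psi}=\sum_{i<2N}a_iu^{i+1/2}+\sum_{i<2N}b_i(1-u)^{i+1/2}+F(u),\qquad F\in C^{2N}[0,1].$$
Since $F(u)\in C^{2N}(\mathcal M)$, its inner product with $K_h$ is $O(h^{-2N})$. Therefore
$$\tau_1(\psi)=V\sqrt{2\pi h}\sum_{i<2N}\big[a_iA_h(i+\tfrac12)+(-1)^hb_iB_h(i+\tfrac12)\big]+O(h^{-2N}).\tag{14}$$

Here $a_0=2f(x)\psi(x)$. The inequality $|\overline{f\psi}|\le\|\psi\|_\infty\bar f$ shows that $b_i=0$ for $i<k$. For finite $k$ it also shows that $\psi_{\mathcal C}$ exists and that $b_k=-2f_{\mathcal C}\psi_{\mathcal C}$.

By (11), each further term gains a factor $h^{-2}$. For large $N$ we obtain
$$\tau_1(\psi)=2Vf(x)\sqrt{2\pi h}\,A_h(\tfrac12)\big[\psi(x)+\theta_h\psi_{\mathcal C}+O(h^{-2}(1+|\theta_h|))\big].$$
The ratio $(1+|\theta_h|)/|1+\theta_h|$ is bounded, so Lemma 1 gives (12). The three cases follow from the behaviour of $\theta_h$. In the last two, the model of Proposition 2(b) has $\vartheta(x)=0$ and $\vartheta_{\mathcal C}=1$, so optimality fails.

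Let $k=\infty$. The last display and (11) give the equivalent of $\mu_1$. For $\varphi=f(\psi-\psi(x))$ we have $\bar\varphi=\Delta\varphi(x)r^2/(2d)+O(r^4)$. So, in (14) for $\psi-\psi(x)$, the coefficients are $a_0=0$ and $a_1=4\Delta\varphi(x)/d$. Finally,
$$\frac{A_h(3/2)}{A_h(1/2)}=-\frac{3(d+1)}{4h^2}+O(h^{-3}),$$
which proves (13). ∎

## 5 The empirical predictor from time-correlated curve data

Replace the expectations defining the $\mu_i$ and $L$ by averages over $s=1,\dots,n$, with $K=K_h$ and $h=h_n\to\infty$. This gives the empirical loss $\widehat L$ of [18]. Let $\widehat m$ be a measurable minimizer. A zero empirical determinant counts as a failure of the predictor. Two further conditions are required.

- **(iii)** The strong mixing coefficients of $\{(X_s,Y_s)\}$ are at most $e^{-cs}$ at lag $s$, for some $c>0$. For each $s\ge1$, the pair $(X_0(t),X_s(t))$ has a density.
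- **(iv)** The support of $f$ does not meet $\mathcal C$. The function $\omega\mapsto M_\omega(x)$ has a unique minimizer $m$, whose cut locus does not meet the support of $Y$. Its Hessian $H$ at $m$ is positive definite. The response $Y$ is not almost surely a function of $X$.

Write $R=r(X)$, $\xi=\log_mY$ and $\delta_n=(h^{d+3}/n)^{1/2}$. For bounded measurable $g$, put
$$\mathbb G_n(g)=n^{-1/2}\sum_{s=1}^n\big(K_h(X_s)g(X_s,Y_s)-E[K_h(X)g(X,Y)]\big).$$
The next lemma is proved in Appendix A.

**Lemma 4.** *Under (iii), $E\,\mathbb G_n(g)^2\le C\|g\|_\infty^2$. The finite-dimensional distributions of $\mathbb G_n$ converge to those of a centered Gaussian process $\mathbb G$ with covariance $E[gg'/w(R)]$. If $\delta_n\le1$, then for all $a>0$,*
$$P\big(|\mathbb G_n(g)|>a\|g\|_\infty\big)\le2\exp\Big(-\frac{ca^2}{1+an^{-1/(d+3)}}\Big).\tag{15}$$

**Proposition 4.** *Under (i)–(iv), $\widehat m\to m$ in probability if and only if $h^{d+3}/n\to0$. More precisely:*

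*(a) If $\delta_n\to0$, then $\log_m\widehat m=h^{-2}(\mathbf b+o(1))+\delta_nZ_n$, where $Z_n$ converges in law to $N(0,\Sigma)$, and*
$$\mathbf b=-\frac{3(d+1)}{d\,f(x)}H^{-1}\Delta(f\,Q\xi)(x),\qquad\Sigma=\frac4{\gamma_0^2}H^{-1}E\Big[\frac{R^2}{w(R)}\xi\xi^T\Big]H^{-1}\ne0.$$

*(b) If $\inf_n\delta_n>0$, then $\lim_{\epsilon\downarrow0}\limsup_nP(d_{\mathcal M}(\widehat m,m)<\epsilon)=0$.*

*When $\mathbf b\neq0$, the best order of the error is $n^{-2/(d+7)}$, attained at $h\asymp n^{1/(d+7)}$.*

**Proof.** Choose a closed ball $U$ around $0\in T_m\mathcal M$ on which $v\mapsto d^2_{\mathcal M}(y,\exp_mv)$ is smooth, with derivatives bounded uniformly over $y$ in the support of $Y$. Derivatives of loss functions are taken in the coordinate $v$. The gradient of the squared distance at $v=0$ is $-2\xi$, so $Q\xi(x)=0$. Since $r^2f$ is smooth, $\mu_2=O(h^{-N})$ for every $N$, as for $\mu_0$ and $\tau_0$.

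(a) Let $\mathcal G$ consist of the functions $d^2_{\mathcal M}(\cdot,\omega)$, $\omega\in\mathcal M$, and their first and second derivatives at $v\in U$. These form finitely many bounded families, each Lipschitz in a finite-dimensional parameter. By (15), all moments of $\mathbb G_n(g)/\|g\|_\infty$ are bounded. Kolmogorov's continuity criterion then gives
$$\sup_{g\in\mathcal G}|\mathbb G_n(R^ig)|=O_P(1),\qquad i=0,1.$$

For $g\in\mathcal G$, the quantity $\ell(Qg)$ is the value of
$$\Phi(m_0,m_1,m_2,t_0,t_1)=\frac{m_2t_0-m_1t_1}{m_0m_2-m_1^2}$$
at $(\mu_0,\mu_1,\mu_2,\tau_0(Qg),\tau_1(Qg))/\mu_1$. By (13), this point tends to $(0,1,0,0,Qg(x))$. There $\Phi$ is smooth, with differential $dt_1-Qg(x)\,dm_1$.

The empirical version $\widehat\ell(g)$ is obtained by adding the corresponding terms $\mathbb G_n/(\sqrt n\mu_1)$ to the five arguments. Since $\sqrt n\mu_1\sim-\gamma_0/\delta_n$, we have, uniformly on $\mathcal G$,
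$$\widehat\ell(g)-\ell(Qg)=-\frac{\delta_n}{\gamma_0}\Big[\mathbb G_n\big(R(g-Qg(x))\big)+o_P(1)\Big].\tag{16}$$
Thus $L$ and $\widehat L$ converge to $\omega\mapsto M_\omega(x)$, uniformly on $\mathcal M$ and in $C^2(U)$, the latter in probability. The coordinates $v_h$ and $\widehat v$ of their minimizers therefore tend to zero.

Expanding the equation $\nabla L(v_h)=0$, and using (13),
$$v_h=2(H+o(1))^{-1}\ell(Q\xi)=h^{-2}(\mathbf b+o(1)).$$
Similarly, $\widehat v-v_h=-(H+o_P(1))^{-1}\nabla\widehat L(v_h)$. By (16), the Hessian of $\widehat L-L$ is $O_P(\delta_n)$ on $U$. Hence
$$\nabla\widehat L(v_h)=\nabla(\widehat L-L)(0)+o_P(\delta_n)=\frac{2\delta_n}{\gamma_0}\mathbb G_n(R\xi)+o_P(\delta_n).$$
Lemma 4 completes the proof of (a).

(b) It suffices to consider subsequences on which $\gamma_0/\delta_n\to\gamma\in[0,\infty)$. Let $F_n(v)$ be $n$ times the numerator of $\widehat L(\exp_mv)$, that is, $n(\widehat\mu_2\widehat\tau_0-\widehat\mu_1\widehat\tau_1)$.

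All the theoretical moments are now $O(n^{-1/2})$. Apply the variance bound of Lemma 4 to derivatives of high order, and use Sobolev embedding on $U$. This gives $\sup_U\|\nabla^2F_n\|=O_P(1)$.

The quantities $\sqrt n\mu_2$, $\sqrt n\tau_0(Q\xi)$ and $\sqrt n\tau_1(Q\xi)$ tend to zero, while $\sqrt n\mu_1\to-\gamma$. Therefore, in law,
$$-\tfrac12\nabla F_n(0)\to\mathbb G(R^2)\mathbb G(\xi)-(\mathbb G(R)-\gamma)\,\mathbb G(R\xi).\tag{17}$$

By (iv), some coordinate $\xi_1$ has positive conditional variance given $X$, with positive probability. Suppose that $a_1R+a_2R^2+(a_3+a_4R)\xi_1=0$ almost surely. Since $R$ has no atoms, taking conditional variances gives $a_3=a_4=0$, and then $a_1=a_2=0$. So the four Gaussian variables in the first coordinate of (17) have a joint density. That coordinate is a nonzero polynomial in them, and is almost surely nonzero.

A minimizer within a small distance $\epsilon$ of $m$ is a critical point of $F_n$. It forces $|\nabla F_n(0)|\le\epsilon\sup_U\|\nabla^2F_n\|$. By (17), the upper limit of the probability of this event tends to zero with $\epsilon$. This proves (b).

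The consistency criterion follows from (a), and from (b) applied to subsequences. The best rate follows by balancing $h^{-2}$ and $\delta_n$. ∎

We now restore the time argument.

**Proposition 5.** *Assume (iii). Assume that (ii) holds at every $t$, with $C_N$, $\|f_t\|_{C^N}$ and $1/f_t(x(t))$ bounded in $t$. Suppose that the distance from $\operatorname{supp}f_t$ to the cut locus of $x(t)$ is bounded away from zero, that $x(\cdot)$ is Lipschitz, and that $X_0,Y_0$ have integrable Lipschitz constants. If $\delta_n^2\log n\to0$, then*
$$\sup_{t,\omega}\big|\widehat L_t(\omega)-M_{t,\omega}(x(t))\big|=O_P\big(h^{-2}+\delta_n\sqrt{\log n}\big).$$
*In particular, if the minima of $\omega\mapsto M_{t,\omega}(x(t))$ are unique and well separated uniformly in $t$, the curve predictor is consistent in the supremum geodesic distance.*

**Proof.** By homogeneity of $\mathcal M$, the estimates (13) and (15) are uniform in $t$. Take a net of mesh $n^{-2}$ and of polynomial cardinality in $\mathbb T\times\mathcal M$. By (15) and a union bound, the five empirical moments differ from their means by $O_P(\sqrt{\log n/n})$ on the net.

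As a function of $r$, $K_h$ is a trigonometric polynomial of degree $h$. Its derivative is thus at most $h\|K_h\|_\infty\le Cn$, by (18) below. The sample means of the Lipschitz constants are $O_P(1)$, so leaving the net costs $O_P(1/n)$. Divide by $\mu_1$, and use the smoothness of $\Phi$ together with (13). ∎

## 6 An exact example

Let $X$ be uniform on $\mathcal M$, and let $y_0\ne y_1$ be nearby points. Let $Y=y_1$ with conditional probability $u=(1-\cos r)/2$, and $Y=y_0$ otherwise. At the target, the response is $y_0$ with certainty.

On a sphere, take a large odd $h$. Then $\mu_0=\tau_0(u)=0$, and $\mu_1\ne0$ by (14). Write
$$r\cos r=(r-\tfrac\pi2)\cos r+\tfrac\pi2\cos r.$$
The first term is even under the antipodal map, and the second is a harmonic of degree one. Both are orthogonal to $K_h$. Hence $\ell(u)=1/2$ exactly, and the predictor is the midpoint of $y_0$ and $y_1$.

For even $h\ge2$, the function $r-\pi/2$ is antipodally odd, so $\mu_0=\mu_1=0$. The predictor is then undefined. This is the case $\theta_h=-1$ excluded in Proposition 3.

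On a projective space with $p>0$, equation (12) gives $\ell(u)\to1$. The predictor converges to $y_1$, a value that the response never takes at the target.

## 7 Final comments

### 7.1 Contribution and open research lines

An eigenfunction kernel gives a valid local linear Fréchet predictor for smooth designs that avoid the cut locus. Proposition 2 shows that a restriction at the cut locus is needed on every compact manifold. The concentration condition (v) of [18] does not provide it, since on a sphere that condition allows supports containing antipodal pairs. A support contained in a ball of radius less than half the injectivity radius does suffice.

Smoothness far from the target also matters, and two derivatives are not enough. In the setting of Section 5, let $\zeta\ge0$ be a nonzero smooth function supported in $\{f>0\}\setminus\{x\}$. Then $\|\zeta K_h\|_{C^2}=O(h^2)$, whereas $|\ell(\zeta K_h)|\asymp h^{(d+3)/2}$ by (13) and (18). By the uniform boundedness principle, $\ell(\psi)$ is unbounded in $h$ for some $\psi\in C^2$.

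Two questions remain open. Proposition 2(c) gives the limit of the mean of $L_J$, but not its limit law. The sampling theory of Section 5 is proved only on two-point homogeneous spaces.

### 7.2 Frequency selection and two corrections

In [18], the degree $h$ is interpreted as an inverse bandwidth. This is right for the bias. The variance, however, has order $h^{d+3}/n$ instead of $h^d/n$. Compared with the rate in [10], the zonal kernel costs exactly three extra dimensions.

On $\mathbb S_2$, consistency requires $h=o(n^{1/5})$, and the best order is $h\asymp n^{1/9}$. Among the rules tried in the simulations of [18], $h=n^{0.2125}$ and $h=n^{0.25}$ lie asymptotically in the inconsistent range.

The influence of the cut locus can be removed in two ways.

1. Multiply $K$ by a fixed smooth nonnegative function $\zeta$, equal to $1$ near $x$ and to $0$ near $\mathcal C$. This replaces $f$ by $\zeta f$ in (1).
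2. Replace $r$ in (1) by the chordal distance $|z-x|$ of an isometric embedding. Then $|z-x|\psi-\psi(x)r\zeta$ has order $2$ for every smooth $\psi$, with $\zeta$ as in Lemma 2, and the proof of that lemma applies.

With either change, Proposition 1 holds for every design satisfying (ii).

### 7.3 The effect of time correlation

Under (iii), the matrix $\Sigma$ contains no lagged covariances, so the limit law is the same as for independent curves. For a concentrating kernel, this usually happens because visits to the window are rare. Here all the observations contribute, and the lagged terms vanish by oscillation. Accordingly, $\Sigma$ depends on the response over the whole support of the design.

## Appendix A. Proof of Lemma 4

Since $\alpha\ge\beta\ge-1/2$, the classical bounds for Jacobi polynomials and Darboux's formula [20, Theorems 7.32.1, 7.32.2 and 8.21.8] give
$$\begin{gathered}\|K_h\|_\infty\le Ch^{(d-1)/2},\qquad K_h^2w\le C,\\K_h^2w=1+\cos\big((2h+\alpha+\beta+1)r-(\alpha+\tfrac12)\pi\big)+o(1),\end{gathered}\tag{18}$$
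the last one locally uniformly on $0<r<\pi$.

Put $\rho=1/d$. Then
$$E\,w(R)^{-(2+\rho)/2}\le C\int_0^\pi w^{-\rho/2}dr<\infty.$$
Thus the variables $K_h(X)$ have a common envelope in $L^{2+\rho}$. By Davydov's covariance inequality and (iii), the lag-$s$ covariances of $K_hg$ and $K_hg'$ are at most $Ce^{-c's}\|g\|_\infty\|g'\|_\infty$, uniformly in $h$. This proves the variance bound, and allows limits to be taken lag by lag.

The means $E[K_hg]$ tend to zero by Bessel's inequality. At lag zero, (18) and the Riemann–Lebesgue lemma give $E[K_h^2gg']\to E[gg'/w(R)]$.

At lag $s\ge1$, let $f_{0,s}$ be the joint density of $(X_0,X_s)$. Split the product moment according to whether $f_{0,s}(X_0,X_s)\le A$. The first part is the inner product of $K_h\otimes K_h$ with a fixed bounded function, and tends to zero by Bessel's inequality. The second part is at most
$$C\,E\big[w(r(X_0))^{-1/2}\,w(r(X_s))^{-1/2}\,1_{\{f_{0,s}(X_0,X_s)>A\}}\big],$$
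which does not depend on $h$ and tends to zero as $A\to\infty$. So the covariances of $\mathbb G_n$ converge to the stated limit.

Consider a centered triangular array with bounded moments of order $2+\rho$ and geometrically decaying strong mixing coefficients. Its normalized sums are asymptotically normal whenever their variances converge [6]. The Cramér–Wold device now gives the finite-dimensional convergence.

Finally, we use the Bernstein inequality of [12, Theorem 2]. For centered, geometrically mixing variables bounded by $B$, it bounds the probability that their sum exceeds $y$ in modulus by
$$2\exp\Big(-\frac{cy^2}{v^2n+B^2+yB\log^2n}\Big),$$
where $v^2$ bounds the sum of the absolute covariances over all lags. For $\|g\|_\infty=1$ and $h^{d+3}\le n$, we have $v^2\le C$ and $B\le Cn^{1/2-2/(d+3)}$. Taking $y=a\sqrt n$ gives (15). ∎
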